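# Strategyproof Classification and Communication Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier is to be learned from $n$ self-interested agents, each of whom is willing to supply at most $b$ labels. If the agents are honest, one label per agent suffices once $n$ is of the order of the VC dimension. The known strategyproof learners for general concept classes instead ask a single agent to label an entire training set.

We characterize, for every concept class and input distribution, how far this work can be divided. Consider the two-party problem in which Alice holds an input $x$, Bob holds a concept $c$, and they must compute $c(x)$. A protocol in which Alice sends $a$ bits and Bob sends $b$ bits yields a strategyproof learner with $O(2^a)$ agents, $b$ answers per agent, and approximation ratio $3-\frac2n$. Conversely, every strategyproof learner, even a randomized, adaptive and improper one, yields a protocol with $O(b+\log n)$ bits.

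It follows that learning linear classifiers in dimension $d$ requires either $\Omega(d)$ labels from a single agent or $2^{\Omega(d)}$ agents. If the output must itself be linear, no number of agents reduces the load of a dictator by more than a constant factor. For decision trees, in contrast, the work can be divided almost perfectly.

**Keywords:** Mechanism design, Classification, Sample complexity, Communication complexity.

## 1 Introduction

Suppose that an online community wants to train a filter for its shared forum. The filter has a million parameters, and no member will label more than a few dozen posts. For ordinary learning theory this is no obstacle, since labels from different people can be pooled. But the members disagree about what should be filtered, and each of them will answer so as to get the filter she prefers.

Meir, Procaccia and Rosenschein [19] showed that such strategic behavior need not cost much accuracy. When all agents care about the same input distribution, every class of bounded VC dimension can be learned in dominant strategies, without payments, with risk at most $(3-\frac2n)r_{\min}+\epsilon$. Their mechanism fits the labels of one random agent and discards the rest. In our example, one member would have to label about a million posts.

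We ask whether a strategyproof learner can combine small amounts of information from many agents. The answer depends on the concept class, and it is governed by communication complexity.

### 1.1 Overview of our results

The *load* of a mechanism is the largest number of bits, such as labels, that it may request from one agent. The *evaluation problem* of a class is to compute $c(x)$ when Alice holds a random input $x$ and Bob holds $c$.

In Section 3 we turn any protocol for the evaluation problem into a strategyproof mechanism. Bob's bits become the load, and Alice's bits become the logarithm of the number of agents. The mechanism keeps the approximation ratio of [19].

Section 4 contains our main result, which is the converse. It assumes only that the mechanism is accurate when all agents agree on a concept in the class. It therefore applies to every finite approximation ratio. Together, the two directions show that, up to constant factors and an arbitrarily small constant change in the error,

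$$\min\,(\text{load}+\log \text{number of agents})\;\approx\;\text{communication complexity of evaluation}.$$

When each agent is consulted a bounded number of times, the correspondence holds for the two parameters separately.

Section 5 applies the characterization to linear classifiers, parities, conjunctions and decision trees. We also show that consulting each agent twice can be exponentially better than consulting her once. Finally, for mechanisms that must output a linear classifier, the optimal load is $\Theta(d\log\frac1\epsilon)$ for every $n$.

### 1.2 Related work

#### 1.2.1 Strategyproof learning

Our model is the shared-input learning model of [19], which follows work on regression by Dekel, Fischer and Procaccia [8]. The lower bounds of Meir et al. [18], and those of Balkanski and Zhu [2] for mechanisms with advice, concern the approximation ratio. They do not address how much each agent must report. Echenique and Prasad [10] study the query complexity of eliciting the type of one incentivized agent. Wojtowicz et al. [20] construct strategyproof alignment mechanisms that hold a vote on each query. We know of no earlier characterization of the tradeoff between the load and the number of agents.

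#### 1.2.2 The structure of strategyproof rules

Gibbard [13] proved that strategyproof ordinal lotteries are mixtures of one-agent rules and two-outcome rules. Barberà, Bogomolnaia and van der Stel [3] studied cardinal analogues. Our Lemma 4.3 adapts Gibbard's analysis of elementary preference changes to an arbitrary hyperplane arrangement. Chen and Wang [6] use convexified menus and Minkowski summands to study rules whose outcomes lie on a strictly convex frontier. Our Theorem 4.4 is in a similar spirit, but concerns arbitrary finite ranges.

#### 1.2.3 Communication complexity

*One-way* protocols for the evaluation problem characterize the VC dimension (Kremer, Nisan and Ron [16]) and the sample complexity of pure differentially private learning (Feldman and Xiao [12]). We show that *interactive* protocols play this role for strategyproof learning. Fadel and Segal [11] and Dobzinski [9] study the communication cost of incentives when payments are available. We borrow two standard tools: guessing a transcript at random (see, e.g., [15]), and the Poisson sampling scheme of Li and El Gamal [17].

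## 2 Model and Notations

### 2.1 Classification with shared inputs

Let $\mathcal D$ be a known distribution on an input space $\mathcal X$. A *classifier* is a function $\mathcal X\to\{-1,1\}$, and a *concept class* $\mathcal C$ is a set of classifiers. All functions are measurable, and $\log$ is to base 2.

The private *type* of agent $i\in I=\{1,\dots,n\}$ is a function $u_i:\mathcal X\to[-1,1]$, giving her mean label at each point. Thus labels may be probabilistic, as in [19, Appendix B]. For $f,g:\mathcal X\to[-1,1]$, let

$$\langle f,g\rangle=\mathbb E_{x\sim\mathcal D}[f(x)g(x)],\qquad \mathrm{err}(f,g)=\tfrac12\big(1-\langle f,g\rangle\big).$$

The second quantity is the probability that independent labels with means $f(x)$ and $g(x)$ differ, so it satisfies the triangle inequality. The private, global and optimal risks are

$$\mathrm R_i(h)=\mathrm{err}(u_i,h),\qquad \mathrm R_I(h)=\frac1n\sum_i\mathrm R_i(h),\qquad r_{\min}=\inf_{c\in\mathcal C}\mathrm R_I(c).$$

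Risk is affine in $h$, so the expected risk of a random classifier is the risk of its pointwise mean.

### 2.2 Mechanism properties

A *mechanism* is a randomized interactive procedure with finitely many possible executions. At each step it sends a private question to some agent. She answers with a nonempty bit string, whose length the question specifies. Eventually the mechanism outputs a classifier.

A question may ask for labels, for a comparison, or for anything else. It may disclose any of the mechanism's coins and any earlier answers of other agents.

The mechanism has *load* $b$ and $t$ *rounds* if, in every execution, each agent sends at most $b$ bits and receives at most $t$ questions. We may always take $t\le b$. The mechanism is *proper* if it only outputs members of $\mathcal C$.

An agent's *view* is the sequence of her own questions and answers. A *strategy* maps each view ending in a question to an answer. Let $H(\sigma_1,\dots,\sigma_n):\mathcal X\to[-1,1]$ be the mean output under the given strategies.

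**Definition 2.1.** A mechanism is *incentive compatible* (IC) if each agent $i$ has a strategy $\sigma_i(u)$ for each type $u$ such that

$$\langle u,H(\sigma_i(u),\sigma_{-i})\rangle\ \ge\ \langle u,H(\sigma',\sigma_{-i})\rangle \tag{1}$$

for every strategy $\sigma'$, whenever $\sigma_{-i}=(\sigma_j(u_j))_{j\ne i}$ for some types $u_j$. It is *strategyproof* (SP) if (1) holds for all $\sigma_{-i}$. We write

$$\mathbf M(u_1,\dots,u_n)=H(\sigma_1(u_1),\dots,\sigma_n(u_n)).$$

SP corresponds to the pure rationality assumption of [19]: agents have dominant strategies, which need not consist of literally true labels. Our mechanisms are SP, while our lower bounds require only IC.

An IC mechanism is *$\epsilon$-accurate* if $\mathrm{err}(c,\mathbf M(c,\dots,c))\le\epsilon$ for all $c\in\mathcal C$. Any guarantee of the form $\mathrm R_I\le\alpha\, r_{\min}+\epsilon$ implies $\epsilon$-accuracy, also for weighted agents.

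**Remark 1.** The finitely many possible outputs partition $\mathcal X$ into finitely many *cells*, on each of which all outputs are constant. An agent's preferences depend only on the averages of her type over the cells. If $\mathcal D$ has no atoms, every vector of averages is attained by a $\pm1$-valued type. In that case our lower bounds hold even if IC is required only for deterministic labels, since every other type can imitate a deterministic one.

### 2.3 Protocols

Alice holds $x\in\mathcal X$ and Bob holds $c\in\mathcal C$. A *deterministic protocol* is a finite tree. At an Alice node she sends one bit, as a function of $x$. At a Bob node he sends a nonempty string, of a length fixed by the node, as a function of $c$. At a leaf Alice outputs a sign, as a function of $x$.

An *$(a,b,t)$-protocol* is a finitely supported distribution over deterministic protocols in which every path has at most $a$ Alice nodes, and at most $t$ Bob nodes of total length at most $b$. Its *error on $c$* is the probability that the output differs from $c(x)$, where $x\sim\mathcal D$.

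Let $\mathrm{CC}_\epsilon(\mathcal C,\mathcal D)$ be the least $a+b$ that permits error at most $\epsilon$ on every $c\in\mathcal C$. Up to a factor of two and one output bit, this is the usual public-coin communication cost.

## 3 From Protocols to Mechanisms

The mechanism asks each agent to play Bob against an Alice who sends random bits. The conversation then determines the label of exactly those inputs on which the real Alice would have sent these bits.

Fix an $(a,b,t)$-protocol $\Pi$. By letting Alice append zeros, assume that every path has exactly $a$ Alice nodes.

---

**Mechanism 1** The Random Transcript Mechanism (**RT**)

1. Independently for each agent $i$:
   - Draw a deterministic protocol from $\Pi$ and a uniform string $s_i\in\{0,1\}^a$.
   - Walk down the protocol, using the successive bits of $s_i$ at Alice nodes. At each Bob node, show agent $i$ the protocol and the current node, and let her choose the message.
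   - Let $A_i$ be the set of inputs on which Alice would send $s_i$ along this path, and let $g_i$ be Alice's output function at the leaf.
2. Order the agents uniformly at random, and draw a fair sign $\xi$.
3. Return the classifier that labels $x$ by $g_i(x)$ for the first $i$ with $x\in A_i$, and by $\xi$ if there is no such $i$.

---

**Theorem 3.1.** *Suppose that $\Pi$ has error at most $\epsilon$ on every $c\in\mathcal C$. Then **RT** is SP, has load $b$ and $t$ rounds, and on every profile of types has expected global risk at most*

$$\Big(3-\frac2n\Big)r_{\min}+\epsilon+\frac12\,(1-2^{-a})^n .$$

*The last term is at most $\delta$ when $n\ge2^a\ln\frac1\delta$.*

*Proof.* A strategy $\sigma$ is a way of playing Bob. Let $P_\sigma(x)$ be Alice's mean output in $\Pi$ when she holds $x$ and Bob plays $\sigma$.

Fix $x$ and arbitrary strategies $\sigma_1,\dots,\sigma_n$. Whichever deterministic protocol is drawn for agent $i$, exactly one string $s_i$ results in $x\in A_i$: the string that Alice sends on input $x$ against $\sigma_i$. Hence

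$$\Pr[x\in A_i]=2^{-a},\qquad \mathbb E[g_i(x)\mid x\in A_i]=P_{\sigma_i}(x).$$

The $n$ conversations are independent. So each agent determines the label of $x$ with probability $\kappa/n$, where $\kappa=1-(1-2^{-a})^n$, and

$$H(\sigma_1,\dots,\sigma_n)=\frac\kappa n\sum_iP_{\sigma_i}. \tag{2}$$

Any strategy maximizing $\langle u_i,P_\sigma\rangle$ is therefore dominant for agent $i$. Let $p_i$ be the corresponding function $P_\sigma$.

The rest is the random dictator analysis of [19]. Fix $c\in\mathcal C$. Agent $i$ could play Bob with input $c$, so $\mathrm R_i(p_i)\le\mathrm R_i(c)+\epsilon$. For $j\ne i$, the triangle inequality gives

$$\mathrm R_j(p_i)\le\mathrm R_j(c)+\mathrm R_i(c)+\mathrm R_i(p_i)\le \mathrm R_j(c)+2\mathrm R_i(c)+\epsilon .$$

Averaging over all pairs $(i,j)$ yields $\frac1n\sum_i\mathrm R_I(p_i)\le(3-\frac2n)\mathrm R_I(c)+\epsilon$. By (2), the risk of the mechanism is $\kappa$ times the left-hand side, plus $(1-\kappa)/2$. Take the infimum over $c$. ∎

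For $a=0$ the mechanism is a random dictatorship. For larger $a$, each agent controls only a small random part of the input space, and she has to describe her preferred classifier only there.

## 4 From Mechanisms to Protocols

We now show that Mechanism 1 is essentially the best possible way to divide the work.

**Theorem 4.1.** *Consider an IC mechanism for $n$ agents with load $b$ and $t$ rounds, and let $0<\delta<1$. There is an $(a,b,t)$-protocol with*

$$a\le3\log n+4t+2\log\tfrac1\delta+3$$

*whose error on each $c\in\mathcal C$ is at most $\mathrm{err}(c,\mathbf M(c,\dots,c))+\delta$.*

Let $\mathrm{SC}_\epsilon(\mathcal C,\mathcal D)$ be the least value of $b+\log n$ over $\epsilon$-accurate SP mechanisms. Since $t\le b$, Theorems 3.1 and 4.1 give our characterization.

**Corollary 4.2.** *For every $\mathcal C$, $\mathcal D$, $\epsilon\ge0$ and $0<\delta<1$,*

$$\mathrm{SC}_{\epsilon+\delta}\le\mathrm{CC}_\epsilon+\log\big\lceil\ln\tfrac1\delta\big\rceil,\qquad \mathrm{CC}_{\epsilon+\delta}\le5\,\mathrm{SC}_\epsilon+2\log\tfrac1\delta+3 .$$

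*The same holds with IC in place of SP.*

The proof of Theorem 4.1 has three steps.

(a) Incentive compatibility forces the convex hull of the range to be a sum of $n$ sets, each controlled by one agent.

(b) At any input $x$, the widths of these sets therefore add up to at most 2. Alice can use the widths as probabilities, and reproduce the mechanism's prediction by simulating only one agent.

(c) Alice's part of this simulation can be encoded in few bits.

### 4.1 The range is a sum of menus

Discard the cells of measure zero, and let $V$ be the span of the possible outputs. It is a finite-dimensional inner product space, on which evaluation at $x$ is linear. The types that lie in $V$ form a convex symmetric neighborhood of its origin.

Let $Q\subset V$ be the range of $\mathbf M$. It is finite because there are finitely many strategies. A *wall* is a hyperplane $(p-p')^\perp$ of $V$, where $p\ne p'$ are in $Q$. A type is *generic* if it lies in $V$ and on no wall.

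**Lemma 4.3.** *Fix the types of all agents except $j$ and $i$. Let $F(y,y')$ be the value of $\mathbf M$ when $j$ has type $y$ and $i$ has type $y'$. For all generic $u$ and $v$,*

$$F(u,u)-F(u,-v)=F(v,u)-F(v,-v).$$

*Proof.* Suppose that one agent changes her type from a generic $y$ to a generic $\tilde y$, and the outcome changes from $p$ to $\tilde p\ne p$. By IC and genericity,

$$\langle y,p-\tilde p\rangle>0>\langle\tilde y,p-\tilde p\rangle .$$

So any nonzero change in the outcome is normal to a wall that separates the two types.

There is a sequence of generic types $u=y_0,y_1,\dots,y_m=v$ in which consecutive types are separated by at most one wall, and only walls separating $u$ from $v$ occur. To obtain it, perturb $v$, without crossing a wall, so that the segment from $u$ avoids all intersections of two walls. Subdivide this segment, and append $v$. Choose such a sequence $(y'_l)$ from $u$ to $-v$ as well.

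Every wall separates $v$ from $-v$, so it separates $u$ from exactly one of them. Hence *no wall is crossed by both sequences*.

Now consider

$$\Delta_{kl}=F(y_{k+1},y'_{l+1})-F(y_k,y'_{l+1})-F(y_{k+1},y'_l)+F(y_k,y'_l).$$

This is the difference of two changes caused by the step $y_k\to y_{k+1}$. If it is nonzero, that step crosses a wall and $\Delta_{kl}$ is normal to it. The same holds for the step $y'_l\to y'_{l+1}$. A nonzero vector cannot be normal to two distinct walls, so $\Delta_{kl}=0$. Summing over $k$ and $l$ proves the lemma. □

Fix a generic type $v$. Define the *menu* $K_i$ as the convex hull of the mean outputs that agent $i$ can obtain, using any strategy, when each agent $j<i$ plays $\sigma_j(v)$ and each agent $j>i$ plays $\sigma_j(-v)$.

**Theorem 4.4.** *There is $p_0\in V$ such that $\operatorname{conv}Q=p_0+K_1+\dots+K_n$.*

*Proof.* Let $u$ be generic, and let exponents denote repeated types. By telescoping,

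$$\mathbf M(u^n)-\mathbf M((-v)^n)=\sum_{i=1}^n\Big[\mathbf M\big(u^{i-1},u,(-v)^{n-i}\big)-\mathbf M\big(u^{i-1},-v,(-v)^{n-i}\big)\Big].$$

In the $i$th bracket, apply Lemma 4.3 for $j=1,\dots,i-1$ in turn. This replaces $u^{i-1}$ by $v^{i-1}$. Collecting the terms that do not depend on $u$ into $p_0$, we get

$$\mathbf M(u^n)=p_0+\sum_{i=1}^n\mathbf M\big(v^{i-1},u,(-v)^{n-i}\big).$$

By IC, the $i$th summand maximizes $\langle u,\cdot\rangle$ over $K_i$. So $\mathbf M(u^n)$ maximizes $\langle u,\cdot\rangle$ over $p_0+\sum_iK_i$.

It also maximizes $\langle u,\cdot\rangle$ over $Q$. Indeed, start from any profile and change the types to $u$ one at a time. By IC, no step decreases $\langle u,\mathbf M\rangle$.

The two compact convex sets thus have the same support function at all generic types. By homogeneity and continuity their support functions agree on $V$, so the sets are equal. ∎

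Each menu has a recursive description. With the other strategies fixed as above, agent $i$ faces a finite one-player game tree whose nodes are her views.

- The root $o_i$, and every view ending in an answer, is a *chance node*. Its children are the possible next questions, and a *leaf* for the event that she is asked nothing more. A child $z'$ has conditional probability $q(z')$. Children of probability zero are omitted.
- A view ending in a question is a *decision node*, with one child per answer.
- A leaf carries the conditional mean of the output classifier.

A view records all the answers she has given, so these conditional probabilities and means do not depend on her strategy. Let $K(z)$ be the convex hull of the mean outputs she can obtain from node $z$. Then $K_i=K(o_i)$, the set $K(z)$ is a single point at a leaf, and

$$K(z)=\sum_{z'}q(z')K(z')\ \text{ at chance nodes},\qquad K(z)=\operatorname{conv}\bigcup_{z'}K(z')\ \text{ at decision nodes}, \tag{3}$$

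where $z'$ ranges over the children of $z$.

### 4.2 Simulating a single agent

Fix Alice's input $x$. The set $\{p(x):p\in K(z)\}$ is an interval $[L(z),U(z)]\subseteq[-1,1]$. Let $W(z)=U(z)-L(z)$ be its width. By (3), at a chance node $L$, $U$ and $W$ are the $q$-averages of their values at the children. At a decision node the interval contains those of the children.

Let $L_0=p_0(x)+\sum_iL(o_i)$ and $U_0=p_0(x)+\sum_iU(o_i)$. Members of $Q$ take values in $[-1,1]$, so Theorem 4.4 gives

$$-1\le L_0\le U_0\le1 . \tag{4}$$

Bob, who holds $c$, uses Theorem 4.4 to write $\mathbf M(c^n)=p_0+\sum_ip_i$ with $p_i\in K_i$. For each $i$ he draws a strategy from a mixture whose mean output is $p_i$. The players then perform the following walk.

1. Alice outputs $+1$ with probability $\frac{1+L_0}2$, outputs $-1$ with probability $\frac{1-U_0}2$, and moves to $o_i$ with probability $\frac{W(o_i)}2$. By (4), this is a probability distribution.
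2. At a chance node $z$, Alice moves to the child $z'$ with probability $q(z')W(z')/W(z)$.
3. At a decision node $z$, Bob sends the answer given by his strategy, which specifies a child $z'$. Alice then outputs $+1$, outputs $-1$, or moves to $z'$, with respective probabilities
$$\frac{L(z')-L(z)}{W(z)},\qquad\frac{U(z)-U(z')}{W(z)},\qquad\frac{W(z')}{W(z)}.$$

The walk only enters nodes of positive width, so it produces an output before it reaches a leaf.

**Lemma 4.5.** *Alice's mean output is exactly $\mathbf M(c^n)(x)$.*

*Proof.* Fix Bob's strategies. Let $g(z)$ be the mean output of the mechanism at $x$ when the game is played from $z$ with Bob's strategy. Let $P(z)$ be the probability that the walk, started at $z$, outputs $+1$. We claim that

$$W(z)P(z)=g(z)-L(z).$$

If $W(z)=0$, the right side is zero and we read the left side as zero. This covers the leaves, and we proceed by induction. At a chance node both sides are the $q$-averages of their values at the children. At a decision node where Bob chooses $z'$,

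$$W(z)P(z)=L(z')-L(z)+W(z')P(z')=g(z')-L(z)=g(z)-L(z).$$

This proves the claim. Over Bob's mixture, $g(o_i)$ has mean $p_i(x)$. So Alice outputs $+1$ with probability

$$\frac{1+L_0}2+\sum_i\frac{p_i(x)-L(o_i)}2=\frac{1+\mathbf M(c^n)(x)}2 .\qquad\square$$

In the walk, Bob sends the answers of one agent, hence at most $b$ bits in at most $t$ messages. Alice, however, has to tell him which questions she selects, and these can be arbitrarily long.

**Lemma 4.6.** *Using public coins, and aborting with probability at most $\delta$ on every pair of inputs, the walk can be implemented with at most $3\log n+4t+2\log\frac1\delta+3$ bits from Alice.*

The proof is in Appendix A. Its idea is that a question is expensive to communicate only if it multiplies the width by a large factor. The width typically starts at $\Omega(1/n)$, and it never exceeds 2.

*Proof of Theorem 4.1.* Combine Lemmas 4.5 and 4.6, and make all coins public. Alice uses $x$ only through its cell, and Bob uses $c$ only through $\mathbf M(c^n)\in Q$. As the communication is bounded, fixing the coins gives one of finitely many deterministic protocols. ∎

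## 5 Specific Concept Classes

With honest agents, a class of VC dimension $d$ can be learned with load 1. Let each of $n=O(d/\epsilon^2)$ agents label one fresh random point, and minimize the empirical risk. We compare strategyproof learning with this benchmark.

### 5.1 Classes for which the work cannot be divided

We use three known results. Each concerns two parties with independent $d$-bit inputs.

- *Gap Hamming distance* [5, Theorem 2.7]. The parties must distinguish Hamming distance at most $d/2-\sqrt d$ from distance above $d/2+\sqrt d$, and either answer is accepted in between. On uniform inputs this takes $\Omega(d)$ bits, for some absolute constant error probability.
- *Inner product modulo 2* [7]. On uniform inputs this takes $\Omega(d)$ bits, for every constant error below $\frac12$.
- *Disjointness.* Under every product distribution, $O(\sqrt d\log\frac1\epsilon)$ bits suffice for error $\epsilon$ [4, Theorem 17]. Under some product distribution, $\Omega(\sqrt d)$ bits are needed for a small constant error [1].

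**Theorem 5.1.** *For every sufficiently small constant $\epsilon>0$, the least value of $b+\log n$ over $\epsilon$-accurate IC (or SP) mechanisms is:*

1. *$\Theta(d)$ for linear classifiers under the uniform distribution on $\{-1,1\}^d$;*
2. *$\Theta(d)$ for parities under the uniform distribution on $\{0,1\}^d$;*
3. *$\Theta(\sqrt d)$ for monotone conjunctions under the worst distribution on $\{0,1\}^d$.*

*Proof.* Evaluating $\operatorname{sign}(w\cdot x)$ for $w\in\{-1,1\}^d$ solves gap Hamming distance. Evaluating a parity is the inner product problem. Evaluating a monotone conjunction means deciding whether its variables are disjoint from the zeros of $x$. The lower bounds now follow from Corollary 4.2.

For the upper bounds in 1 and 2, Bob names a nearby concept in an $\epsilon/2$-cover, which has size $2^{O(d)}$ [14]. For 3, fix $\mathcal D$. Every distribution on concepts admits a protocol with $O(\sqrt d)$ bits and average error $\epsilon/2$. By the minimax theorem, one randomized protocol has this error on every concept. Apply Corollary 4.2. ∎

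Thus a strategyproof learner for linear classifiers with load $o(d)$ needs exponentially many agents, whatever kind of classifier it outputs. For proper mechanisms, which are the ones studied in [19], even that many do not suffice.

**Theorem 5.2.** *Let $\mathcal C$ be the linear classifiers on $\mathbb R^d$, $d\ge2$, let $\mathcal D$ be the standard Gaussian, and let $0<\epsilon\le\frac1{26}$. For every $n$, each proper $\epsilon$-accurate IC mechanism has load*

$$b\ \ge\ \frac{d-1}2\log\frac1{26\epsilon}-2 .$$

*For every $n$, there is a proper SP mechanism with load $(d+1)\log\frac1\epsilon+O(d)$ and risk at most $(3-\frac2n)r_{\min}+\epsilon$.*

The proof is in Appendix B. By Remark 1, the lower bound holds even when all labels are deterministic.

### 5.2 Classes for which it can

**Theorem 5.3.** *Let $\mathcal C$ be the decision trees of depth $k\le d$ on $\{0,1\}^d$. For every $\mathcal D$ and every $n\ge2^k\ln\frac1\delta$, there is an SP mechanism with load $k\lceil\log d\rceil+1$ and risk at most $(3-\frac2n)r_{\min}+\delta$.*

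*Proof.* Extend the tree so that all leaves have depth $k$. Bob names the variable at the current node, and Alice sends its value. After $k$ such steps Bob sends the label of the leaf. This protocol makes no errors, and Theorem 3.1 applies. ∎

The class has VC dimension at least $2^k$. For constant $\delta$, the total number of answer bits is thus within a factor $O(k\log d)$ of the number of labels that honest learning needs in the worst case.

This mechanism returns to each agent several times, whereas those of [19] hand out a sample once and collect its labels. The difference matters. Recall that a *$k$-junta* is a classifier that depends on at most $k$ variables.

**Proposition 5.4.** *Let $\mathcal C$ be the $k$-juntas on $\{0,1\}^d$, let $\mathcal D$ be uniform, and fix $0<\epsilon<\frac12$. With two rounds, an $\epsilon$-accurate SP mechanism exists with $n=O(2^k)$ and $b=k\lceil\log d\rceil+1$. With one round, every $\epsilon$-accurate IC mechanism has $b=\Omega(2^k)$ or $\log(2n)=\Omega(d/k)$.*

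The proof is in Appendix B. For $k=\lceil\log d\rceil$, two rounds allow $O(d)$ agents with load $O(\log^2d)$. One round requires load $\Omega(d)$ or $2^{\Omega(d/\log d)}$ agents.

**Remark 2.** A learner may begin by publishing a random seed from an infinite set, such as a sample from a continuous $\mathcal D$, and then run a finite IC mechanism that depends on the seed. Mechanism 8 of [19] has this form. The lower bounds of this section cover such learners. Each proof uses accuracy only on average over a distribution on finitely many concepts, so we can fix a seed for which that average error is at most $\epsilon$.

## 6 Discussion

Under shared inputs, incentives cost only a constant factor in risk [19]. We have shown that their cost in data can be exponential, and that it is determined by the interactive communication complexity of evaluating a concept. As Table 1 illustrates, the VC dimension does not determine this cost.

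| Class | VC dimension | Strategyproof learning |
|---|---|---|
| Linear, proper, Gaussian | $d+1$ | $b=\Theta(d\log\frac1\epsilon)$ for all $n$ (Th. 5.2) |
| Linear, uniform on the cube | $d+1$ | $b+\log n=\Theta(d)$ (Th. 5.1) |
| Parities, uniform | $d$ | $b+\log n=\Theta(d)$ (Th. 5.1) |
| Monotone conjunctions, worst $\mathcal D$ | $d$ | $b+\log n=\Theta(\sqrt d)$ (Th. 5.1) |
| Depth-$k$ trees, any $\mathcal D$ | $\ge2^k$ | $n=O(2^k)$, $b=O(k\log d)$ suffice (Th. 5.3) |

Table 1: Summary of results, for small $\epsilon$ (constant except in the first row).

**Future work.** Our lower bounds use exact incentives, and they use the fact that an agent's labels need not be realizable. It is open how the tradeoff changes under the $\epsilon$-truthfulness assumption of [19], or when all types lie in $\mathcal C$. Mechanism 1 is generally improper, and a matching characterization for proper mechanisms is also open. Finally, we have ignored the computational effort of finding a dominant strategy.

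## A Proofs of Section 4

The following lemma is due to Li and El Gamal [17]. We include a proof for completeness.

**Lemma A.1.** *Let $q$ be a positive distribution on a finite set, known to both players, and let $\pi$ be a distribution on that set known to Alice. Using public coins, Alice can choose $Y\sim\pi$ and a positive integer $J$, from which Bob recovers $Y$, such that $\mathbb E[J\,q(Y)/\pi(Y)]\le2$.*

*Proof.* For each $y$, the public coins provide an independent Poisson process of rate $q(y)$, with first arrival $T_y$. Alice selects the element $Y$ of the support of $\pi$ that minimizes $T_yq(y)/\pi(y)$. She lets $J$ be the rank of $T_Y$ among the arrivals of all processes. This rank identifies $Y$.

The variables being minimized are independent exponentials with rates $\pi(y)$. Hence $Y\sim\pi$, and the minimum $S$ has mean 1 and is independent of $Y$.

Given $Y=y$ and $S=s$, we have $T_y=s\pi(y)/q(y)$. Every other process is conditioned only on having no arrival in some initial interval. So the expected number of arrivals before $T_y$ is at most $T_y\sum_{y'}q(y')=T_y$. Therefore $\mathbb E[J\mid Y=y]\le1+\pi(y)/q(y)$, and

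$$\mathbb E[J\,q(Y)/\pi(Y)]\le\sum_y\big(q(y)+\pi(y)\big)=2.\qquad\square$$

*Proof of Lemma 4.6.* At each chance node $z$, use Lemma A.1 with fresh coins. Here $\pi(z')/q(z')=W(z')/W(z)$, so the selected child $z'$ and its index $J$ satisfy

$$\mathbb E\Big[\frac J{W(z')}\Big]\le\frac2{W(z)} . \tag{5}$$

Let $z_s$ be the $s$th decision node visited, and let $J_s$ be the index that selects it. Define

$$\Phi_s=\frac{J_1\cdots J_s}{W(z_s)}$$

if $z_s$ exists, and $\Phi_s=0$ otherwise.

The root $o_i$ is entered with probability $W(o_i)/2$, so (5) gives $\mathbb E\Phi_1\le n$. From $z_s$, the walk enters Bob's chosen child $z'$ with probability $W(z')/W(z_s)$. Applying (5) at $z'$ gives $\mathbb E\Phi_{s+1}\le2\,\mathbb E\Phi_s$. Since $W\le2$,

$$\mathbb E\big[J_1\cdots J_s\,;\ z_s\text{ exists}\big]\le2\,\mathbb E\Phi_s\le n2^s .$$

Let $\Lambda=n2^{t+1}/\delta$. By Markov's inequality and a union bound over $s\le t$, some product $J_1\cdots J_s$ exceeds $\Lambda$ with probability at most $\delta$. Alice aborts, with an arbitrary output, instead of sending an index that would cause this.

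She uses $\lceil\log n\rceil$ bits to name an agent, choosing any agent if the walk ends in step 1. Before each of the at most $t$ rounds, she uses one bit to say whether she continues. She sends $J_s$ in the Elias gamma code, which is prefix-free and takes at most $2\log J_s+1$ bits. Her total is at most

$$(\log n+1)+t+(2\log\Lambda+t)=3\log n+4t+2\log\tfrac1\delta+3.\qquad\blacksquare$$

## B Proofs of Section 5

### B.1 Proper learning of linear classifiers

For a compact convex $S\subset\mathbb R^N$, let $w_S(f)=\max_{y\in S}f\cdot y-\min_{y\in S}f\cdot y$. Define

$$\alpha(S)=\sum_{j=1}^Nw_S(e_j),\qquad\beta(S)=\mathbb E_f\,w_S(f),$$

where $f$ is uniform in $\{-1,1\}^N$. Both quantities are monotone under inclusion, vanish on points, and are linear under nonnegative Minkowski combinations.

**Lemma B.1.** *For every IC mechanism with load $b$ and every linear map $\Gamma:V\to\mathbb R^N$, the set $S=\Gamma(\operatorname{conv}Q)$ satisfies $\alpha(S)\le(2^b-1)\sqrt{3N}\,\beta(S)$.*

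*Proof.* For a segment with difference vector $y$, Khintchine's inequality gives

$$\alpha=\|y\|_1\le\sqrt N\|y\|_2\le\sqrt{3N}\,\mathbb E|f\cdot y|=\sqrt{3N}\,\beta .$$

Suppose that $S_0$ and $S_1$ both satisfy $\alpha\le\lambda\beta$. Let $S'=\operatorname{conv}(S_0\cup S_1)$, and let $E$ be a segment joining a point of $S_0$ to a point of $S_1$. Then $w_{S'}\le w_{S_0}+w_{S_1}+w_E$. All three sets lie in $S'$, so

$$\alpha(S')\le(2\lambda+\sqrt{3N})\,\beta(S').$$

Split each answer into single-bit decisions, and follow the recursion (3) upward from the leaves, where $\lambda=0$. Chance nodes preserve an inequality $\alpha\le\lambda\beta$, and each bit replaces $\lambda$ by $2\lambda+\sqrt{3N}$. Every path has at most $b$ bits, so each $\Gamma K_i$ satisfies the claimed inequality. By Theorem 4.4, so does $S$. □

*Proof of Theorem 5.2.* For a unit vector $w$, let $c_w(x)=\operatorname{sign}(w\cdot x)$. Then $\mathrm{err}(c_w,c_{w'})$ is the angle between $w$ and $w'$, divided by $\pi$.

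Take a maximal family of lines through the origin with pairwise angles greater than $\theta=8\pi\epsilon$, and let $N$ be its size. The $2N$ caps of angular radius $\theta$ around these lines cover the unit sphere. The convex hull of such a cap lies in a half-ball of radius $\sin\theta$ with the same base, so the cap has normalized area at most $\frac12\sin^{d-1}\theta$. Hence $N\ge(26\epsilon)^{-(d-1)}$. The lines give $2N$ concepts $\pm c_1,\dots,\pm c_N$ whose pairwise distances exceed $8\epsilon$.

The possible outputs of a proper mechanism, taken up to sign and null sets, are linearly independent. Indeed, distinct nonconstant outputs have distinct boundary hyperplanes. A vanishing linear combination cannot jump at a point that lies on just one of them, so all their coefficients are zero. The coefficient of the constant classifier is then zero too.

For an output $h$, let $\Gamma h=\pm e_j$ if $\mathrm{err}(h,\pm c_j)\le4\epsilon$, and let $\Gamma h=0$ if there is no such concept. This is well defined and odd in $h$. By independence it extends to a linear map on $V$. The set $S=\Gamma(\operatorname{conv}Q)$ lies in the unit ball of $\ell_1^N$, so $\beta(S)\le2$.

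Let $\epsilon_j^\pm$ be the error of the mechanism when all agents have type $\pm c_j$. By Markov's inequality, the $j$th coordinate of $\Gamma\mathbf M(c_j^n)$ is at least $1-\epsilon_j^+/(2\epsilon)$. Likewise, that of $\Gamma\mathbf M((-c_j)^n)$ is at most $-1+\epsilon_j^-/(2\epsilon)$. The $2N$ errors have average at most $\epsilon$, so $\alpha(S)\ge N$.

Lemma B.1 now gives $N\le2^{b+1}\sqrt{3N}$. Hence $b\ge\frac12\log N-2$, which proves the lower bound.

For the upper bound, $\mathcal C$ has VC dimension $d+1$, so it contains an $\epsilon$-cover of size at most $e(d+2)(2e/\epsilon)^{d+1}$ [14]. Let Bob name a nearest member of the cover, interpreting unused strings as a fixed member. Apply Theorem 3.1 with $a=0$. The resulting mechanism always outputs a member of the cover, so it is proper. ∎

### B.2 One round versus two

*Proof of Proposition 5.4.* With two rounds, Bob names the $k$ variables, Alice sends their values, and Bob sends the label. Apply Theorem 3.1.

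For the lower bound, Theorem 4.1 gives an $(a,b,1)$-protocol with $a=O(\log(2n))$ and error at most a constant $\epsilon'<\frac12$. Take $k$ disjoint blocks of $m=\lfloor d/k\rfloor$ variables. Let $S$ contain one uniformly random variable from each block, and let $T:\{0,1\}^k\to\{-1,1\}$ be a uniformly random table. Give Bob the concept $T(x_S)$, and fix the coins so that the average error is at most $\epsilon'$.

Let $A$ be the bits that Alice sends before Bob speaks, and let $B$ be his message. Then $A$ is a function of $x$, $B$ is a function of $(A,S,T)$, and the output is a function of $(x,B)$. Put $Z=x_S$ and

$$\gamma(z)=\big|\mathbb E[T(z)\mid A,S,B]\big|\in[0,1].$$

Given $(A,S)$, the input $x$ is independent of $(T,B)$. So the correlation of the output with $T(Z)$ is at most $\mathbb E\gamma(Z)$, and $Z$ is independent of $B$ given $(A,S)$.

Write $\mathsf H$ for entropy in bits. We have $\mathsf H(T\mid A,S,B)\ge2^k-b$. Subadditivity and Pinsker's inequality then give $\sum_z\mathbb E\gamma(z)^2\le2b$. The mean of $\gamma$ at a uniform $z$ is therefore at most $\sqrt{2b/2^k}$.

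Each of the $km$ block variables belongs to $S$ with probability $1/m$. By Shearer's inequality, $\mathsf H(Z\mid A,S)\ge(km-a)/m=k-a/m$. By Pinsker's inequality, the conditional law of $Z$ given $(A,S)$ is within expected total variation distance $\sqrt{a/m}$ of uniform. Altogether,

$$1-2\epsilon'\le\mathbb E\gamma(Z)\le\sqrt{2b/2^k}+\sqrt{a/m}.$$

Hence $b=\Omega(2^k)$ or $a=\Omega(d/k)$. ∎
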